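# A Single Actuator Incrementally Stabilizes $C^2$-Generic Damped Hamiltonian Systems with Nondegenerate Additive Noise and Jumps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known static feedback designs for incremental stability rely on full actuation, a global triangular structure, or an integrable differential gain. We show that noise can replace these requirements. The systems considered are stochastic Hamiltonian systems with constant inertia, linear damping, a confining potential with bounded Hessian, additive Brownian noise on every momentum, and bounded jumps. External inputs are bounded and act on a prescribed compact region. We give a backstepping design whose virtual control is a matrix field that need not be the derivative of any function. As a consequence, for any number of degrees of freedom and a $C^2$-open and dense set of potentials, one actuator with a smooth static feedback makes the system globally incrementally input-to-state stable in every moment, in a suitable metric. The feedback can be chosen to change the trajectories arbitrarily little on a given finite horizon. Its amplitude and the convergence rate are not estimated. We illustrate the design on an oscillator chain that no controller can make incrementally stable in the absence of noise.

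## 1. Introduction

An incrementally stable system forgets its initial state: two trajectories with the same input approach each other [1, 12]. For stochastic systems, where the two trajectories also share the noise, this property underlies the construction of approximately bisimilar finite models [21]. One would therefore like to know which systems can be given it by feedback.

For deterministic systems, backstepping gives an answer under a global strict-feedback structure [22]. Control contraction metrics [13] need no such structure, but they produce a feedback for the variational equation, and the resulting controller uses a reference trajectory. To obtain a feedback of the state alone, one assumes that the differential gain is a Jacobian [6]. This integrability condition is an overdetermined system of partial differential equations.

For stochastic systems, contraction has been analyzed in [11, 18] and used for tracking in [19]. Noise can cause synchronization [5], and it can help a fully actuated system to stabilize a point or a distribution [4, 20]. Damping and noise do not suffice in general, since a weakly damped noisy oscillator can have a positive Lyapunov exponent [3]. The closest design result is that of Jagtap and Zamani [10]. They introduced a coordinate invariant notion of incremental input-to-state stability in the $k$th moment, called $\delta_\exists$-ISS-M$_k$, and enforced it on stochastic Hamiltonian systems with jumps. Their controller inverts the input matrix and so needs one actuator per degree of freedom. We know of no earlier result for generic underactuated systems.

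This paper proves that one actuator is generically enough for the damped, confined systems with nondegenerate additive noise specified in Assumption 2.1. Section 2 reduces global incremental stability to one inequality for the variational equation. Section 3 shows that a virtual control for that equation, integrable or not, can be implemented by a static feedback

$$u_0(x,\hat u)+\sum_j g_j(x)\sin(\ell_jx/r).$$

Here $u_0$ is an arbitrary smooth nominal law with compact support in $x$, and $r$ is small (Theorem 3.2). A suitable virtual control exists as soon as the linearization is triangular and controllable on one open set, however small (Theorem 3.4). For each bound on $u_0$, one exists for a $C^2$-open and dense set of potentials (Theorem 3.5). Section 4 treats oscillator chains driven at one end.

The mechanism is as follows. The noise averages the oscillating term out of the state equation. Its derivative survives in the variational equation, where it acts like a multiplicative white noise and suppresses the backstepping error.

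Several ingredients are classical. These are stabilization by Itô noise [14], vibrational control [15], Nash's decomposition into plane waves [16], perturbed test functions [17], and high-gain scaling [7]. The passage from infinitesimal to global contraction follows ideas of [2, 5, 8].

## 2. Stochastic Control Systems

### 2.1. Notations

We write $|\cdot|$ for Euclidean and operator norms, $\langle x\rangle=(1+|x|^2)^{1/2}$, and $\partial f$ for a Jacobian. The letter $C$ denotes positive constants that may change from line to line and never depend on the input process. We write $a\asymp b$ if $a/C\le b\le Ca$.

Let $W$ be an $n$-dimensional Brownian motion, and let $P=(P^l)$ consist of finitely many independent Poisson processes with rates $\lambda_l$. Both are taken relative to a filtration $(\mathcal F_t)$ satisfying the usual conditions. Put $\Pi_t=\sum_lP^l_t$. We use stochastic calculus as in [9].

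Inputs are progressively measurable, and $\|\upsilon\|_\infty$ is the random variable $\operatorname{ess\,sup}_t|\upsilon(t)|$. Solutions that are compared always share $W$ and $P$. Every estimate below holds, with the same proof, conditionally on $\mathcal F_0$ for random initial states. It can therefore be restarted at a stopping time.

### 2.2. Stochastic Hamiltonian systems with jumps

For $H(q,p)=\frac12p^TM^{-1}p+\Xi(q)$ on $\mathbb R^{2n}$, consider

$$\Sigma:\quad\begin{cases}dq=M^{-1}p\,dt,\\ dp=\big(-\nabla\Xi(q)-\Gamma M^{-1}p+G\upsilon\big)dt+\sigma\,dW_t+\rho(q)\,dP_t.\end{cases}\tag{2.1}$$

**Assumption 2.1.** The following hold throughout.

- $M$ and $\Gamma$ are constant symmetric positive definite matrices.
- $G\in\mathbb R^{n\times m}$ has rank $m\ge1$, and $\sigma\in\mathbb R^{n\times n}$ is invertible.
- $\rho$ is smooth, and $\rho$ and $\partial\rho$ are bounded.
- $\Xi$ belongs to the class $\mathcal P$ of smooth functions with bounded Hessian such that $q\cdot\nabla\Xi(q)\ge |q|^2/C-C$ for some $C$.

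With $\xi=(q,p)$, $B=[0;G]$ and $S=[0;\sigma]$, we abbreviate (2.1) as

$$d\xi=(f(\xi)+B\upsilon)\,dt+S\,dW_t+\sum_l\rho_l(\xi)\,dP^l_t.$$

Note that $\partial f=A_{\nabla^2\Xi(q)}$, where

$$A_\Lambda=\begin{bmatrix}0&M^{-1}\\-\Lambda&-\Gamma M^{-1}\end{bmatrix}.$$

External inputs $\hat\upsilon$ take values in a fixed compact subset $\mathsf U$ of a Euclidean space. A *control law* is a smooth $\mathbb R^m$-valued function $u(x,\hat u)$ that vanishes for $x$ outside a compact set. An example is $\omega(x)\hat u$, where $\omega$ is a cutoff equal to one on the operating region. The closed loop $\Sigma_u$ is obtained by setting $\upsilon=u(\xi,\hat\upsilon)$, and $\xi_{x\hat\upsilon}$ is its solution from $x$.

**Lemma 2.2.** *Consider inputs with $|\upsilon|\le\bar u$.*

*(a) For every integer $j\ge1$ there are $C\ge1$ and $\mu>0$ such that*
$$\mathbb E\langle\xi(t)\rangle^{2j}\le C\big(e^{-\mu t}\langle x\rangle^{2j}+1\big).$$
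*They can be chosen so that this remains true when any force of norm at most one is added to (2.1).*

*(b) Let $\bar q\in C^2([0,T];\mathbb R^n)$, $\bar x=(\bar q,M\dot{\bar q})$, $\xi(0)=\bar x(0)$ and $\delta>0$. The probability that $\Pi_T=0$ and $\sup_{t\le T}|\xi-\bar x|<\delta$ has a positive lower bound depending only on $T$, $\delta$, $\bar u$ and a bound on $\|\bar q\|_{C^2}$.*

From now on, $C_0$ and $\mu$ denote the constants in (a) for $j=1$.

*Proof.* (a) Integration along rays gives $\Xi(q)\ge c_1|q|^2-C$ with $c_1>0$. For small $\varepsilon>0$, the function $\mathcal W=H+\varepsilon\,q\cdot p+C$ satisfies $\mathcal W\asymp\langle x\rangle^2$. With $\dot q=M^{-1}p$,
$$f\cdot\nabla\mathcal W=-\dot q^T\Gamma\dot q+\varepsilon\big(p\cdot\dot q-q\cdot\nabla\Xi-q^T\Gamma\dot q\big)\le-\mathcal W/C+C.$$
Bounded forces, the diffusion and the jumps contribute $O(\langle x\rangle^{2j-1})$ to the generator applied to $\mathcal W^j$. Itô's formula gives the claim.

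(b) Until the first jump or exit from the tube, the drift of $p-M\dot{\bar q}$ is bounded. Since $\sigma$ is invertible, a Girsanov transformation removes it, with $\mathbb E(d\mathbb Q/d\mathbb P)^2\le C$. Up to that time $p-M\dot{\bar q}=\sigma\widetilde W$, where $\widetilde W$ is a $\mathbb Q$-Brownian motion independent of $P$, and the law of $P$ is unchanged. The event $\mathcal A$ in question occurs whenever $\Pi_T=0$ and $\sup_{t\le T}|\widetilde W_t|$ is small enough. Thus $\mathbb Q(\mathcal A)$ is bounded below, and $\mathbb P(\mathcal A)\ge\mathbb Q(\mathcal A)^2/C$. ∎

The next lemma shows that the noise can bring any two trajectories together. No convexity of $\Xi$ is needed.

**Lemma 2.3.** *For every control law and every $R_0$ there is $R_1$ such that, for each $\delta>0$ and all sufficiently large $t$,*
$$\inf_{|x|,|x'|\le R_0,\ \hat\upsilon}\mathbb P\big(|\xi_{x\hat\upsilon}(t)-\xi_{x'\hat\upsilon}(t)|\le\delta,\ |\xi_{x\hat\upsilon}(t)|\le R_1\big)>0.$$

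*Proof.* Put $\Delta=\xi_{x'\hat\upsilon}-\xi_{x\hat\upsilon}$ and $c_2=\sup|\nabla^2\Xi|$. For symmetric $\Lambda$ with $c_1I\le\Lambda\le c_2I$, the damped oscillator matrix $A_\Lambda$ is Hurwitz. By compactness, the solutions of $A_\Lambda^TQ_\Lambda+Q_\Lambda A_\Lambda=-I$ define norms $|\cdot|_\Lambda$ uniformly equivalent to $|\cdot|$.

In the absence of jumps, $|\Delta(1)|\le CR_0$. Choose $R$ so that $|\Delta|_\Lambda\le|\Delta(1)|_\Lambda$ then implies $|\Delta|\le R/2$, for all these $\Lambda$. Fix a small $\varepsilon>0$.

Let $\Psi$ be the convolution of $\Xi$ with an even mollifier of radius $s$. Then $\Psi\ge c_1|q|^2-C$, and $|\nabla^3\Psi|\le C/s\le\varepsilon/R$ for large $s$. Let $q_*$ minimize $\Psi(q)-c_1|q|^2/2-b\cdot q$, and put $\Lambda=\nabla^2\Psi(q_*)$. Then $c_1I\le\Lambda\le c_2I$. Since $b=\nabla\Psi(q_*)-c_1q_*$, we can choose $b$ so large that the control law vanishes whenever $|q-q_*|\le s+R+1$.

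Approximate the mollifier, centered at $q_*$, by finitely many point masses. Let a curve rest at each point for the corresponding fraction of time and move quickly between them. This gives a smooth $1$-periodic curve $\pi$ with $|\pi-q_*|\le s$ and
$$\Big|\int_0^1\nabla^2\Xi(\pi(t)+z)\,dt-\Lambda\Big|\le2\varepsilon\qquad(|z|\le R).\tag{2.2}$$
Apply Lemma 2.2(b), with a tube of small radius $h<1$, to a path that starts from $x$ and equals $\pi(t/h)$ for $t\ge1$.

On the resulting event, for $t\ge1$ and while $|\Delta|\le R$,
$$\dot\Delta=A_{\Lambda(t)}\Delta,\qquad\Lambda(t)=\int_0^1\nabla^2\Xi\big(q(t)+\theta\Delta_q(t)\big)\,d\theta.$$
During one period, $\Delta$ changes by $O(h|\Delta|)$. By (2.2) and uniform continuity on compact sets, the mean of $\Lambda(t)$ over that period is within $3\varepsilon$ of $\Lambda$ if $h$ is small. Consequently
$$|\Delta(t+h)|_\Lambda^2\le|\Delta(t)|_\Lambda^2-h\big(1-C(\varepsilon+h)\big)|\Delta(t)|^2,$$
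with $C$ independent of $\varepsilon$ and $h$. For small $\varepsilon$ and $h$, induction shows that $|\Delta|$ stays below $R$ and decays exponentially. The tube lies in a ball that is independent of $t$ and $\delta$. ∎

### 2.3. Incremental stability

**Definition 2.4** ([10]). The system $\Sigma_u$ is $\delta_\exists$-ISS-M$_k$ if there are a metric $\mathbf d$, a $\mathcal{KL}$ function $\beta$ and a $\mathcal K_\infty$ function $\gamma$ such that
$$\mathbb E\,\mathbf d(\xi_{a\hat\upsilon}(t),\xi_{a'\hat\upsilon'}(t))^k\le\beta\big(\mathbb E\,\mathbf d(a,a')^k,t\big)+\gamma\big(\mathbb E\|\hat\upsilon-\hat\upsilon'\|_\infty^k\big)$$
for all $t\ge0$, all $\mathcal F_0$-measurable $a,a'$ and all external inputs $\hat\upsilon,\hat\upsilon'$.

The variational equation of $\Sigma_u$ is
$$dv=\big(\partial f(\xi)+B\,\partial_xu(\xi,\hat\upsilon)\big)v\,dt+\sum_l\partial\rho_l(\xi)\,v\,dP^l_t.$$
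The following theorem uses $\log|v|+A\langle x\rangle^2$ as a Lyapunov function over a fixed time step.

**Theorem 2.5.** *Suppose there are $A,T>0$ such that, for all $x$, all $v(0)\neq0$ and all external inputs,*
$$\mathbb E\log\frac{|v(T)|}{|v(0)|}+A\big(\mathbb E\langle\xi(T)\rangle^2-\langle x\rangle^2\big)\le-\langle x\rangle^2.\tag{2.3}$$
*Then there are $\alpha\in(0,\frac12]$ and $C,\kappa>0$ such that the metric*
$$D(x,x')=|\psi(x)-\psi(x')|^\alpha,\qquad\psi(x)=\langle x\rangle^{2/\alpha}x,$$
*satisfies*
$$\mathbb E\,D(\xi_{a\hat\upsilon}(t),\xi_{a'\hat\upsilon'}(t))\le Ce^{-\kappa t}\,\mathbb E\,D(a,a')+C\big(\mathbb E\|\hat\upsilon-\hat\upsilon'\|_\infty\big)^\alpha.\tag{2.4}$$
*Hence $\Sigma_u$ is $\delta_\exists$-ISS-M$_k$ for every $k\ge1$, with $\mathbf d=D^{1/k}$. In the Euclidean distance,*
$$\mathbb E|\xi_{x\hat\upsilon}(t)-\xi_{x'\hat\upsilon'}(t)|^k\le C_k\big(\langle x\rangle+\langle x'\rangle\big)^{k+1}\Big(e^{-\kappa t}|x-x'|^\alpha+\big(\mathbb E\|\hat\upsilon-\hat\upsilon'\|_\infty\big)^\alpha\Big)^{1/2}.\tag{2.5}$$

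*Proof.* In Steps 1 and 2 the two inputs coincide. Let $\Delta$ be the difference of the solutions. Put $V=\frac12(\langle x\rangle^2+\langle x'\rangle^2)$, and let $V_t$ be the same quantity at time $t$.

*Step 1: contraction outside a compact set.* Let $x\ne x'$ and $Z=\log(|\Delta(T)|/|\Delta(0)|)$. The Brownian term cancels in $\Delta$, the drift is Lipschitz, and the jump maps are bi-Lipschitz. So both $|Z|$ and $|\log(|v(T)|/|v(0)|)|$ are at most $C(1+\Pi_T)$. Averaging (2.3) over the two initial states gives
$$\mathbb EZ+A(\mathbb EV_T-V)\le-V/2\tag{2.6}$$
whenever $V$ exceeds some constant $V_*$.

Now let $V\le V_*$, and take $v(0)=\Delta(0)$ along either solution. The variables $\Pi_T$ and $\sup_{t\le T}V_t$ are tight, uniformly in the input. On an event where they are bounded, Taylor's formula and Gronwall's inequality give $|\Delta(T)-v(T)|\le C|\Delta(0)|^2$. Hence the two logarithms differ in mean by at most $1/2$ if $|\Delta(0)|<\delta_0$, for some $\delta_0>0$. Since $V\ge1$, inequality (2.6) holds for all $x\neq x'$ outside the compact set
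$$\mathcal K=\{V\le V_*,\ |x-x'|\ge\delta_0\},$$
which we may take nonempty.

Expand the exponential, using Lemma 2.2(a) and the Cauchy–Schwarz inequality. For small $\alpha\le\min(\frac12,\frac1A)$, inequality (2.6) yields
$$\mathbb E\big[e^{\alpha Z}(1+\alpha AV_T)\big]\le1+\alpha AV-\tfrac\alpha2V+C\alpha^2V\le(1-\tfrac\alpha8)(1+\alpha AV).$$
Put $X_j=|\Delta(jT)|^\alpha(1+\alpha AV_{jT})$ and $\varrho=1-\alpha/8$. We have shown that $\mathbb E[X_{j+1}\mid\mathcal F_{jT}]\le\varrho X_j$ when the pair is outside $\mathcal K$ at time $jT$.

*Step 2: contraction everywhere.* Let $\delta>0$ be the minimum of $X_0$ on $\mathcal K$. Then $\min(X_j,\delta)$ is a supermartingale, because it takes its largest possible value on $\mathcal K$.

Start in $\mathcal K$ and fix $\varepsilon>0$. By Lemma 2.2(a), there is a ball that contains the pair with probability at least $1-\varepsilon$ at each time. By Lemma 2.3, there are $j_1$ and $p_1\in(0,1)$ with $\mathbb P(X_{j_1}\le\varepsilon)\ge p_1$ from every point of this ball. Let $\pi_i$ be the probability that $X_j>\varepsilon$ for all $j\le ij_1$. Then $\pi_{i+1}\le\pi_i-p_1(\pi_i-\varepsilon)$, so $\pi_i\le\varepsilon+(1-p_1)^i$. Optional stopping gives
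$$\mathbb E\min(X_j,\delta)\le\varepsilon+\delta\pi_i\qquad(j\ge ij_1).$$
The second moments of $X_j$ are uniformly bounded. Therefore $\varepsilon_j:=\sup\mathbb EX_j$ tends to zero, where the supremum is over initial pairs in $\mathcal K$ and all inputs.

For an arbitrary initial pair, let $\tau$ be the first index at which the pair lies in $\mathcal K$. Step 1 gives $\mathbb E[X_j;\tau\ge j]\le\varrho^jX_0$, and so $\mathbb P(\tau=j)\le\varrho^jX_0/\delta$. Thus
$$\mathbb EX_j\le\Big(\varrho^j+\delta^{-1}\sum_{i<j}\varrho^i\varepsilon_{j-i}\Big)X_0,$$
and the factor tends to zero.

The matrix $\partial\psi(x)$ is symmetric, with eigenvalues comparable to $\langle x\rangle^{2/\alpha}$. Integrating it along a segment gives $D(x,x')\asymp|x-x'|^\alpha V\asymp X_0$. Hence there is $T_1$ such that the mean of $D$ is at most $\frac12D(x,x')$ at time $T_1$. At earlier times it is at most $CD(x,x')$, by the pathwise bound on $\Delta$ and Lemma 2.2(a).

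*Step 3: different inputs.* Consider two solutions with the same initial state and inputs $\hat\upsilon,\hat\upsilon'$. They coincide until the first time $\tau'$ at which the uncontrolled solution enters the compact set supporting $u$. For $t\le T_1$,
$$|\Delta(t)|\le C^{1+\Pi_{T_1}}\|\hat\upsilon-\hat\upsilon'\|_\infty\mathbf 1_{\tau'\le t},\qquad\mathbb E[V_t^4;\tau'\le t]\le C.$$
The second bound is Lemma 2.2(a) restarted at $\tau'$, and it is uniform in the initial state. By Hölder's inequality and $2\alpha\le1$, the mean of $D$ at time $t$ is at most $C(\mathbb E\|\hat\upsilon-\hat\upsilon'\|_\infty)^\alpha$.

Apply this bound and Step 2 conditionally on successive intervals of length $T_1$. The triangle inequality, Jensen's inequality and a geometric series give (2.4). Definition 2.4 follows with $\beta(s,t)=Ce^{-\kappa t}s$ and $\gamma(s)=Cs^{\alpha/k}$. Finally, (2.5) follows from
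$$\mathbb E|\Delta|^k\le(\mathbb E|\Delta|^\alpha)^{1/2}(\mathbb E|\Delta|^{2k-\alpha})^{1/2}$$
and Lemma 2.2(a). ∎

## 3. Backstepping Design Procedure

Choose linear coordinates $x=(z,y)\in\mathbb R^{2n-m}\times\mathbb R^m$ in which $B=[0;I_m]$, and split the variation as $v=(\zeta,\eta)$. Let $[A_1(x)\ A_2(x)]$ be the $z$-rows of $\partial f(x)$. We have $\partial\rho_l\,B=0$ and $(\partial\rho_l)^2=0$. So a jump acts on $\zeta$ by a matrix $J_l(x)$ that is bounded and has a bounded inverse.

Classical backstepping looks for a virtual control $y=y_*(z)$. We ask only for a relation $\eta=K(x)\zeta$. The generator of the resulting reduced system is
$$\begin{aligned}\mathcal L^K_u\phi={}&\partial_x\phi\,(f+Bu)+\tfrac12\operatorname{Tr}(SS^T\partial_x^2\phi)+\partial_\zeta\phi\,(A_1+A_2K)\zeta\\&+\sum_l\lambda_l\big(\phi(x+\rho_l,J_l\zeta)-\phi(x,\zeta)\big).\end{aligned}$$

**Definition 3.1.** A *contracting virtual gain* for the bound $\bar u$ consists, in some such coordinates, of smooth matrix fields $K(x)$ and $Q(x)$ and a Lipschitz function $c(x)$ with the following properties.

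1. $K$, $Q$ and their first two derivatives are bounded, and $Q$ is symmetric and uniformly positive definite.
2. The function $\Phi_0=\frac12\log(\zeta^TQ(x)\zeta)$ satisfies $\mathcal L_u^K\Phi_0\le c(x)$ for all $x$, all $\zeta\ne0$ and all $|u|\le\bar u$.
3. There are $\theta,C>0$ such that every solution of $\Sigma$ with $|\upsilon|\le\bar u$ satisfies
$$\mathbb E\int_0^Tc(\xi(t))\,dt\le-\theta T+C\langle\xi(0)\rangle^2\qquad(T\ge0).\tag{3.1}$$

No integrability is required of $K$, and contraction is required only on average.

**Theorem 3.2.** *Let $\Sigma$ satisfy Assumption 2.1 and admit a contracting virtual gain for $\bar u$. Let $u_0$ be a control law with $|u_0|\le\bar u$ on $\mathbb R^{2n}\times\mathsf U$. Then there are finitely many $g_j\in C_c^\infty(\mathbb R^{2n};\mathbb R^m)$, row vectors $\ell_j$ and a number $r_0>0$ such that, for $0<r\le r_0$, the control law*
$$u_r(x,\hat u)=u_0(x,\hat u)+\sum_jg_j(x)\sin(\ell_jx/r)\tag{3.2}$$
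*has the following properties.*

*(i) The closed loop satisfies (2.4) and (2.5), with constants depending on $r$. In particular, it is $\delta_\exists$-ISS-M$_k$ for every $k\ge1$.*

*(ii) Let $\xi^r$ and $\xi^0$ solve $\Sigma_{u_r}$ and $\Sigma_{u_0}$ with the same initial state and external input. For every $T$,*
$$\mathbb E\sup_{t\le T}|\xi^r(t)-\xi^0(t)|^2\le C_Tr^2,\tag{3.3}$$
*where $C_T$ does not depend on $r$, the initial state or the input.*

*Proof.* Let $\mathcal L^r$ be the generator of $(\xi,v)$ under $u_r$, and let $\mathcal L^0$ be the one under $u_0$. They depend on the parameter $\hat u\in\mathsf U$, and all estimates are uniform in it. Introduce the backstepping error
$$e=\eta-K(x)\zeta,\qquad w=(\zeta,e),$$
so that $|w|\asymp|v|$. Put $\vartheta=\theta/(4C_0)$ and $C_*=\sqrt2\,4^n|\sigma^{-1}G|\bar u$.

*Step 1: a Lyapunov function for a noisy backstepping error.* The operator
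$$\mathcal G=\frac{a^2}2\sum_{i=1}^me_i^2\,\partial_{e_i}^2$$
describes multiplicative noise of strength $a$ acting on $e$. We construct $a>0$, a cutoff $\chi\in C_c^\infty(\mathbb R^{2n};[0,1])$ and a function $\Phi(x,v)$ such that
$$\mathcal L^0\Phi+\chi^2\mathcal G\Phi+C_*a\sum_i|e_i\partial_{e_i}\Phi|\le c(x)+\vartheta\langle x\rangle^2.\tag{3.4}$$
The function $\Phi$ will be smooth for $v\neq0$, and $\Phi-\log|v|$ will be bounded and homogeneous of degree zero in $v$.

Take $\tau\in(0,\frac12)$, $a\ge1/\tau$ and $\varepsilon=\tau/a$, so that $a^{-2}\le\varepsilon$. Define
$$N_b=\big(\zeta^TQ\zeta+a^{-4}|e|^2\big)^{1/2}+b\sum_i\big(e_i^2+a^{-2}|w|^2\big)^{1/2},$$
$$\Phi=(1-\varepsilon)\log N_\varepsilon+\varepsilon\log N_1.$$
In this step we use the coordinates $(x,\zeta,e)$, and $C$ does not depend on $\tau$ or $a$. For $b\in\{\varepsilon,1\}$, direct differentiation gives
$$\begin{gathered}N_b\asymp|\zeta|+b|e|,\qquad|\partial_xN_b|+|\partial_x^2N_b|\le C|\zeta|,\qquad|\partial_\zeta N_b|\le C,\\|\partial_eN_b|+|\partial_x\partial_eN_b|\le Cb,\qquad|\partial_e^2N_b|\le Cba/|w|.\end{gathered}\tag{3.5}$$
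Put $s=|e|/N_\varepsilon\in[0,1/\varepsilon]$ and $\bar s=s/(1+s)$. Then $|w|\le CN_\varepsilon(1+s)$, and hence $|e|/N_1\ge\bar s/C$.

We first estimate $\mathcal L^0\Phi$. The process $\zeta$ has drift $(A_1+A_2K)\zeta+A_2e$ and no Brownian part. By Itô's formula, $e$ has drift $O(\langle x\rangle|w|)$, while its Brownian coefficient and its jumps are $O(|\zeta|)$. Thus (3.5) implies
$$|\mathcal L^0\log N_b|\le C\big(\langle x\rangle+|w|/N_b+ba\big).\tag{3.6}$$
In particular, $\varepsilon|\mathcal L^0\log N_1|\le C\tau\langle x\rangle$. For $N_\varepsilon$ there are two cases.

- Suppose $|e|\ge|\zeta|$. Then $\bar s\ge1/C$. Since $|c(x)|\le C\langle x\rangle$, inequality (3.6) gives $\mathcal L^0\log N_\varepsilon\le c+C(s+\langle x\rangle\bar s)$.
- Suppose $|e|\le|\zeta|$. This region and its images under the jumps lie in a cone $|e|\le C|\zeta|$. The function $\log N_\varepsilon-\Phi_0$ is homogeneous of degree zero in $w$. On this cone, at $|w|=1$, it is $O(\varepsilon a)=O(\tau)$ together with its first two derivatives. Also $\mathcal L^0\Phi_0=\mathcal L^K_{u_0}\Phi_0+\partial_\zeta\Phi_0\,A_2e\le c+Cs$. So $\mathcal L^0\log N_\varepsilon\le c+C(s+\tau\langle x\rangle)$.

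Using $\varepsilon|c|\le C\tau\langle x\rangle$, we obtain in both cases
$$\mathcal L^0\Phi\le c+C\big(\tau\langle x\rangle+s+\langle x\rangle\bar s\big).\tag{3.7}$$

We next estimate $\mathcal G\Phi$. A function $\phi(t)=(a_1^2t^2+a_2^2)^{1/2}$ satisfies $t^2\phi''\le\min(|a_1t|,|a_2|)$. Applying this to each square root in $N_b$ gives $\mathcal GN_b\le C(|e|+ba|w|)$. Each square root is nondecreasing in $|e_i|$, so
$$e_i\partial_{e_i}N_b\ge b\,(|e_i|-|w|/a)_+,\qquad(e_i\partial_{e_i}N_b)^2\ge b^2\big(e_i^2/2-|w|^2/a^2\big).$$
Since $b|w|\le CN_b$, it follows that
$$\mathcal G\log N_b\le C\,\frac{|e|+ba|w|}{N_b}-\frac{a^2b^2|e|^2}{4N_b^2}.$$
Combining the two values of $b$ yields
$$\mathcal G\Phi\le C(\tau+s)-\tau^2s^2/8-\tau a\bar s^2/C.\tag{3.8}$$
Moreover, (3.5) gives $a|e_i\partial_{e_i}\Phi|\le C\tau(1+s)$.

Where $\chi=1$, the left side of (3.4) is therefore at most
$$c+C\tau\langle x\rangle+\Big[Cs-\frac{\tau^2s^2}8-\frac{\tau a\bar s^2}{2C}\Big]+\Big[C\langle x\rangle\bar s-\frac{\tau a\bar s^2}{2C}\Big].$$
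The first bracket is nonpositive for $s\ge8C/\tau^2$. For smaller $s$ we have $s\le C_\tau\bar s$, so it is at most $C_\tau/a$. The second bracket is at most $C_\tau\langle x\rangle^2/a$. Choosing first $\tau$ small and then $a$ large proves (3.4) where $\chi=1$.

Elsewhere, the left side of (3.4) is at most $c+C(\langle x\rangle+1/\varepsilon)$. It suffices to take $\chi=1$ on a large enough ball. From now on $a$, $\chi$ and $\Phi$ are fixed.

*Step 2: the control law.* For small $h>0$, write $\chi^2=\sum_\nu\chi_\nu^2$ with finitely many smooth $\chi_\nu$, where $0\le\chi_\nu\le1$. Using a lattice partition of unity, we arrange that each $\chi_\nu$ is supported in a cube of side $h$, and that at most $4^n$ of them are nonzero at any point.

For $j=(i,\nu)$, choose a constant row vector $\ell_j$ with
$$|\ell_jv-e_i|\le Ch|v|\qquad(x\in\operatorname{supp}\chi_\nu).$$
After an arbitrarily small perturbation, $\ell_jS\ne0$ for all $j$, and $(\ell_j\pm\ell_{j'})S\neq0$ for $j\ne j'$. Put $d_j=|\ell_jS|$. Let $g_j$ be $ad_j\chi_\nu/\sqrt2$ times the $i$th unit vector of $\mathbb R^m$. This defines (3.2).

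Return to the coordinates $(x,v)$, in which $\partial_{e_i}$ is differentiation in $v$ along the $i$th column of $B$. With $\varphi_j=\ell_jx/r$,
$$\mathcal L^r=\mathcal L^0+\sum_j\sin\varphi_j\,Z_j+\frac1r\sum_j\cos\varphi_j\,Y_j,$$
where
$$Y_j=(\ell_jv)\,Bg_j\cdot\nabla_v,\qquad Z_j=Bg_j\cdot\nabla_x+(B\,\partial g_j\,v)\cdot\nabla_v.$$

*Step 3: correcting the Lyapunov function.* Let $\mathcal C$ be the class of functions $F(x,v)$ that are smooth for $v\ne0$, homogeneous of degree zero in $v$, and compactly supported in $x$. Let $F\in\mathcal C$, let $\ell$ be a row vector, and let $\operatorname{trig}$ be sine or cosine. Then
$$\mathcal L^r\big[r^2F\operatorname{trig}(\ell x/r)\big]=-\tfrac12|\ell S|^2F\operatorname{trig}(\ell x/r)+O(r),\tag{3.9}$$
$$\begin{aligned}\mathcal L^r[rF\cos\varphi_j]={}&-\frac{d_j^2}{2r}F\cos\varphi_j-\sin\varphi_j\big(F\,\ell_j(f+Bu_r)+\ell_jSS^T\nabla_xF\big)\\&+\cos\varphi_j\sum_{j'}\cos\varphi_{j'}\,Y_{j'}F+O(r).\end{aligned}\tag{3.10}$$
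The errors include the jump terms and are uniform in $(x,v,\hat u)$.

Take $F_j=2d_j^{-2}Y_j\Phi\in\mathcal C$. The terms of order $1/r$ then cancel, and
$$\begin{aligned}\mathcal L^r\Big[\Phi+r\sum_jF_j\cos\varphi_j\Big]={}&\mathcal L^0\Phi-\sum_j\sin\varphi_j\,F_j\,\ell_jBu_0\\&+\sum_j\sin\varphi_j\big(Z_j\Phi-F_j\ell_jf-\ell_jSS^T\nabla_xF_j\big)\\&+\sum_{j,j'}\big(\cos\varphi_j\cos\varphi_{j'}\,Y_{j'}F_j-\sin\varphi_j\sin\varphi_{j'}\,(\ell_jBg_{j'})F_j\big)+O(r).\end{aligned}\tag{3.11}$$

Expand the products in the last line. We have
$$Y_j^2\Phi=(\ell_jBg_j)Y_j\Phi+(\ell_jv)^2\,\partial_v^2\Phi(Bg_j,Bg_j).$$
So the non-oscillating part of that line is
$$\frac12\sum_j\big(Y_jF_j-(\ell_jBg_j)F_j\big)=\frac{a^2}2\sum_{j=(i,\nu)}\chi_\nu^2(\ell_jv)^2\partial_{e_i}^2\Phi=\chi^2\mathcal G\Phi+O(h).$$

All other explicit terms in the last two lines of (3.11) have the form $F\operatorname{trig}(\ell x/r)$. Here $F\in\mathcal C$ is independent of $r$ and $\hat u$, and $\ell$ is one of $\ell_j$, $2\ell_j$, or $\ell_j\pm\ell_{j'}$ with $j\neq j'$. In each case $\ell S\ne0$. By (3.9), adding $2r^2|\ell S|^{-2}F\operatorname{trig}(\ell x/r)$ to the test function removes such a term up to $O(r)$.

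The sum containing $u_0$ cannot be averaged, because an adapted input may be correlated with the phases. We bound it instead. From $B=S\sigma^{-1}G$ we get $|\ell_jBu_0|\le d_j|\sigma^{-1}G|\bar u$. Hence
$$\sum_j|F_j\,\ell_jBu_0|\le\sqrt2\,|\sigma^{-1}G|\bar u\,a\sum_{j=(i,\nu)}\chi_\nu|\ell_jv|\,|\partial_{e_i}\Phi|\le C_*a\sum_i|e_i\partial_{e_i}\Phi|+O(h).$$

Choose first $h$ and then $r$ small. By (3.4), the corrected function $\Phi^r=\Phi+O(r)$ satisfies
$$\mathcal L^r\Phi^r\le\tilde c(x):=c(x)+2\vartheta\langle x\rangle^2.\tag{3.12}$$

*Step 4: proof of (ii).* Put $\phi_r(x)=-2r^2\sum_jd_j^{-2}g_j\sin\varphi_j$. Then $\phi_r=O(r^2)$ and $\partial\phi_r=O(r)$. By (3.9), $\mathcal L^r\phi_r=u_r-u_0+O(r)$. Itô's formula and Doob's inequality give
$$\mathbb E\sup_{t\le T}\Big|\int_0^t(u_r-u_0)(\xi^r)\,dt'\Big|^2\le C_Tr^2.$$
Thus $\xi^r$ solves the integral equation of $\Sigma_{u_0}$ up to an error of this size. The Lipschitz constants of that equation do not depend on $r$, so Gronwall's inequality gives (3.3).

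*Step 5: proof of (i).* The process $\xi^0$ solves $\Sigma$ with an input bounded by $\bar u$. By (3.1), Lemma 2.2(a) and the choice of $\vartheta$,
$$\mathbb E\int_0^T\tilde c(\xi^0)\,dt\le-\theta T/2+C_1\langle x\rangle^2.$$
Apply Itô's formula to $\Phi^r$, whose martingale part has bounded integrands. Use (3.12), and then (3.3) to replace $\xi^r$ by $\xi^0$. This gives
$$\mathbb E\log\frac{|v(T)|}{|v(0)|}\le C_2-\theta T/2+(C_1+C_Tr)\langle x\rangle^2,$$
where $C_1$ and $C_2$ are independent of $T$ and of small $r$. Similarly,
$$\mathbb E\langle\xi^r(T)\rangle^2\le(C_0e^{-\mu T}+C_Tr)\langle x\rangle^2+C_0.\tag{3.13}$$

Let $A=2(C_1+2)$. Choose $T$ with $C_0e^{-\mu T}\le\frac12$ and $\theta T/2\ge C_2+AC_0$. Then (2.3) holds as soon as $(1+A)C_Tr\le1$, and Theorem 2.5 applies. ∎

It remains to find virtual gains. Since they need not be integrable, a very high gain can be placed in a very small region.

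**Definition 3.3.** The system $\Sigma$ is *locally triangular* if there are a nonempty open set $O\subset\mathbb R^{2n}$ and fixed subspaces $\operatorname{im}B=E_1\subsetneq\dots\subsetneq E_s=\mathbb R^{2n}$ such that
$$E_{j+1}=E_j+\partial f(x)E_j\qquad(x\in O,\ 1\le j<s).$$

**Theorem 3.4.** *A locally triangular system satisfying Assumption 2.1 admits a contracting virtual gain for every $\bar u$.*

*Proof.* Choose coordinates $v=(v_1,\dots,v_s)$ adapted to the subspaces $E_j$, with $\eta=v_1$ and $\zeta=(v_2,\dots,v_s)$. On $O$, the blocks $A_{ji}$ of $\partial f$ vanish for $i<j-1$, and each $A_{j,j-1}$ is onto.

Fix $x_0\in O$. The linear system
$$\dot w_j=A_{j,j-1}(x_0)w_{j-1}\qquad(2\le j\le s),$$
with state $w=(w_2,\dots,w_s)$ and input $w_1$, is controllable. Choose $K_0$ and $Q_0>0$ such that $w_1=K_0w$ gives $\frac d{dt}\frac12\log(w^TQ_0w)\le-2$. After shrinking $O$, the same holds with the bound $-1$ when $x_0$ is replaced by any $x\in O$.

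Let $\omega\in C_c^\infty(O;[0,1])$ equal one on a ball $O'$. For $L\ge1$, put
$$R(x)=e^{L\omega(x)},\quad\Theta=\operatorname{diag}(I,RI,\dots,R^{s-2}I),\quad K=RK_0\Theta,\quad Q=\Theta Q_0\Theta.$$
We estimate the terms of $\mathcal L_u^K\Phi_0$, with constants independent of $L$.

- In the variables $w=\Theta\zeta$ and $w_1=\eta/R$, the block $A_{ji}$ is multiplied by $R^{j-i}$. So the $\zeta$-drift contributes at most $C-R$ on $O$. The same bound holds outside $O$, where $R=1$.
- The first two derivatives of $\Phi_0$ with respect to $\log R$ are continuous functions of $w/|w|$, hence bounded. So the terms with $x$-derivatives contribute at most $CL^2$.
- We have $|\Phi_0-\log|\zeta||\le CL$. So the jumps contribute at most $CL$.

Conditions 1 and 2 of Definition 3.1 therefore hold with
$$c(x)=CL^2-R(x)\le CL^2-e^L\mathbf 1_{O'}(x).$$
By Lemma 2.2(b), from any state with $\langle x\rangle^2\le2C_0$, the solution lies in $O'$ one time unit later with probability at least some $p_0>0$. This number does not depend on $L$. Lemma 2.2(a) and Markov's inequality give
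$$\mathbb P(\xi(t+1)\in O')\ge\tfrac{p_0}2\big(1-e^{-\mu t}\langle x\rangle^2\big).$$
Thus (3.1) holds with $\theta=p_0e^L/2-CL^2$, which is positive for large $L$. ∎

We can now prove the result announced in the title, which is the case $m=1$ of the next theorem.

**Theorem 3.5.** *Fix $n$, the Poisson rates, the data $M,\Gamma,G,\sigma,\rho$ of Assumption 2.1, and $\bar u\ge0$. Let $\mathcal P_{\bar u}$ be the set of $\Xi\in\mathcal P$ for which $\Sigma$ admits a contracting virtual gain for $\bar u$.*

*(a) The set $\mathcal P_{\bar u}$ is open in $\mathcal P$ for the uniform $C^2$ topology.*

*(b) For every $\Xi\in\mathcal P$ and $\beta\in(0,1)$, there are $\phi\in C_c^\infty(\mathbb R^n)$ of arbitrarily small $C^{2,\beta}$ norm with $\Xi+\phi\in\mathcal P_{\bar u}$.*

*Hence the conclusions of Theorem 3.2 hold for a $C^2$-open and dense set of potentials in $\mathcal P$.*

*Proof.* (a) Let $(K,Q,c)$ be a virtual gain for $\Xi$, with constants $\theta$ and $C'$ in (3.1). Perturb $\Xi$ by a smooth function of $C^2$ norm at most $\delta\le1$. Condition 2 of Definition 3.1 persists with $c_\delta=c+C\delta$, and Lemma 2.2(a) holds with the same constants.

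Fix $T$ with $\theta T\ge2(C'+1)C_0$. On $[0,T]$, the perturbed solution $\tilde\xi$ differs in mean from the unperturbed one with the same input by at most $C_T\delta$. So, for small $\delta$,
$$\mathbb E\int_0^Tc_\delta(\tilde\xi)\,dt\le-\theta T+(C'+1)\langle x\rangle^2.$$
Restart this estimate at multiples of $T$ and use Lemma 2.2(a). The mean of the integral over $[0,jT]$ is then at most $-\theta jT/2+C\langle x\rangle^2$. A final incomplete interval contributes at most $C\langle x\rangle^2$. This proves (3.1) for the perturbed system.

(b) We claim that $(A_\Lambda,B)$ is controllable for a dense set of symmetric $\Lambda$. The minors of the Kalman matrix are polynomials in $\Lambda$, so one example suffices.

Let $g$ be a column of $G$. Choose a symmetric $\Lambda_0$ such that $M^{-1/2}\Lambda_0M^{-1/2}$ has distinct eigenvalues and no eigenvector orthogonal to $M^{-1/2}g$. Then
$$M\ddot q+\delta\Gamma\dot q+\Lambda_0q=gu$$
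is controllable for $\delta=0$, and hence for small $\delta>0$. Rescaling time shows that $\Lambda=\delta^{-2}\Lambda_0$ is an example.

For small $h>0$, choose a controllable $\Lambda$ with $|\Lambda-\nabla^2\Xi(0)|\le h$. With a fixed cutoff $\omega$ equal to one near the origin, put
$$\phi(q)=\omega(q/h)\Big(\Xi(0)+\nabla\Xi(0)\cdot q+\tfrac12q^T\Lambda q-\Xi(q)\Big).$$
The derivatives of $\phi$ of order $j\le3$ are $O(h^{3-j})$. Hence its $C^{2,\beta}$ norm is $O(h^{1-\beta})$. For the potential $\Xi+\phi$, we have $\partial f=A_\Lambda$ near $q=0$. The system is therefore locally triangular, with $E_j=\sum_{i<j}A_\Lambda^i\operatorname{im}B$, and Theorem 3.4 applies. ∎

Theorem 3.2 also removes the integrability condition from designs based on contraction metrics, within the present class. Let $\mathcal L_u$ be the generator of $(\xi,v)$ for the constant input $u$.

**Corollary 3.6.** *Under Assumption 2.1, let $\mathsf P(x)$ be smooth, symmetric, uniformly positive definite, and bounded together with its first two derivatives. Suppose that, for some $\theta>0$ and all $|u|\le\bar u$,*
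$$B^T\mathsf P(x)v=0\quad\Longrightarrow\quad\mathcal L_u(v^T\mathsf Pv)\le-2\theta\,v^T\mathsf Pv.$$
*Then the conclusions of Theorem 3.2 hold.*

*Proof.* Put $K=-\mathsf P_{yy}^{-1}\mathsf P_{yz}$ and $Q=\mathsf P_{zz}+\mathsf P_{zy}K$. Then $\zeta^TQ\zeta\le v^T\mathsf Pv$, with equality exactly when $\eta=K\zeta$, that is, when $B^T\mathsf Pv=0$. At such points the maximum principle for $\mathcal L_u$ gives
$$\mathcal L^K_u(\zeta^TQ\zeta)\le\mathcal L_u(v^T\mathsf Pv)\le-2\theta\,\zeta^TQ\zeta.$$
By concavity of the logarithm, Definition 3.1 holds with $c=-\theta$. ∎

**Remark 3.7.** The design also nearly preserves stationary statistics. For a constant external input, $\Sigma_{u_r}$ is Feller. It has an invariant law $\pi_r$ with finite moments by Lemma 2.2(a), and this law is unique by (2.5). Integrating (3.13) gives $\int\langle x\rangle^2d\pi_r\le4C_0$ for small $r$, so these laws are tight. By (3.3), every limit point as $r\to0$ is invariant for $\Sigma_{u_0}$. If $\Sigma_{u_0}$ has a unique invariant law, such as a Gibbs law, then $\pi_r$ converges weakly to it.

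**Remark 3.8.** The results are qualitative. The amplitudes $g_j$ may be large, and the controller must resolve the state at scale $r$. We give no bounds on $\alpha$, $\kappa$ or $C$ in (2.4), and (3.3) shows that any slow transient of the nominal system is inherited when $r$ is small. For fully actuated systems, the design of [10] gives explicit rates. It also allows position-dependent diffusion and unbounded inputs, and it needs neither damping nor confinement.

## 4. Case Study

Consider a chain of $n\ge2$ oscillators with diagonal $M$ and $\Gamma$. Only the first oscillator is actuated, so $G=[1;0;\dots;0]$. The potential is
$$\Xi(q)=\sum_{j=1}^n\Xi_0(q_j)+\sum_{j=1}^{n-1}\Xi_j(q_{j+1}-q_j).$$
Let $\Xi_0$ be a one-dimensional potential of class $\mathcal P$. Let each coupling $\Xi_j$ be smooth and not affine, with bounded first and second derivatives. Then $\Xi\in\mathcal P$.

The Hessian of $\Xi$ is tridiagonal, with subdiagonal entries $-\Xi_j''(q_{j+1}-q_j)$. The differences $q_{j+1}-q_j$ can be chosen independently, so all these entries are nonzero on some open set. On that set, Definition 3.3 holds with the subspaces obtained by adding the coordinate directions in the order
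$$p_1,\ q_1,\ p_2,\ q_2,\ \dots,\ p_n,\ q_n.$$
By Theorems 3.2 and 3.4, every such chain is made $\delta_\exists$-ISS-M$_k$, for all $k\ge1$, by a static feedback acting on its first mass. This holds for every invertible $\sigma$, however small, and every $\rho$ allowed by Assumption 2.1. No perturbation of the potential is needed.

For a concrete example, take
$$\Xi_0(s)=\tfrac12s^2-2\sqrt{1+s^2},\qquad\Xi_j(s)=-b\cos s,\qquad b>0.$$
The on-site potential has two nondegenerate minima, at $\pm\sqrt3$. Classical backstepping does not apply, since the coefficients $b\cos(q_{j+1}-q_j)$ of the virtual controls change sign.

Now remove the noise by setting $\sigma=0$ and $\rho=0$. The last oscillator obeys
$$M_{nn}\ddot q_n+\Gamma_{nn}\dot q_n+\Xi_0'(q_n)=-b\sin(q_n-q_{n-1}).$$
The right side is bounded by $b$ whatever the controller does. Without it, the points $(\pm\sqrt3,0)$ are exponentially stable. So, for small $b$, they have disjoint compact neighborhoods that are forward invariant under every input. Trajectories starting in different neighborhoods never approach each other, whether the controller is static or dynamic.

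This obstruction persists under $C^2$-small perturbations of $\Xi$. Hence the generic stabilizability in Theorem 3.5 is false without noise.

## 5. Conclusion

For damped, confined Hamiltonian systems with nondegenerate additive noise and bounded jumps, a contracting virtual control for the variational equation can be implemented by smooth static feedback, whether or not it is integrable. One actuator therefore enforces $\delta_\exists$-ISS-M$_k$, with respect to bounded inputs acting on a compact region, for $C^2$-generic potentials and for the oscillator chains of Section 4. We do not know whether the density in Theorem 3.5 holds in the $C^3$ topology. Explicit convergence rates, and the cases of degenerate or position-dependent diffusion, also remain open.
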